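\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\M}{{\mathcal M}}
\newcommand{\Q}{{\mathcal Q}}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}
\title[Entropy decay from complete positivity mixing time]{Entropy decay from complete positivity mixing time: a short proof for GNS-symmetric semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gao, Junge, LaRacuente and Li proved that a trace-symmetric or GNS-symmetric quantum Markov semigroup has complete modified logarithmic Sobolev constant at least $1/(2t_{cb})$, where $t_{cb}$ is its complete positivity mixing time at accuracy $0.1$. We give a shorter proof, which yields $3/(5t_{cb})$. We keep their entropy difference inequality and replace their estimates on the Bogoliubov--Kubo--Mori metric by one convex decomposition of the equilibrium state. For a trace, the proof uses only Jensen's inequality for the logarithm and the positivity, convexity and monotonicity of relative entropy. A Jensen inequality for relative Hamiltonians carries the same argument to GNS-symmetric semigroups on $\si$-finite von Neumann algebras, without Haagerup reduction.
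\end{abstract}
\maketitle

\section{Introduction}
Logarithmic Sobolev inequalities, which go back to Gross \cite{Gross}, control how fast a Markov semigroup approaches equilibrium. For reversible finite chains, Diaconis and Saloff-Coste \cite{DS} proved a converse: a bound on the $L_\infty$-mixing time gives a logarithmic Sobolev inequality. Their argument passes through hypercontractivity, which is unavailable for non-ergodic quantum semigroups \cite{BR}. Such semigroups arise as soon as one adds an auxiliary system, as in the complete modified logarithmic Sobolev inequality (CMLSI) of \cite{GJL}.

Gao, Junge, LaRacuente and Li \cite{GJLL} obtained the quantum converse by measuring mixing in the completely positive order. This note gives a simpler proof of their theorem, with a slightly better constant.

\subsection{CMLSI from mixing time}
Let $\M$ be a von Neumann algebra with a faithful normal state $\phi$. A \emph{Markov map} is a normal unital completely positive map $\Lambda:\M\to\M$. We call it \emph{symmetric} (that is, GNS-symmetric) if
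\[ \phi(\Lambda(x)y)=\phi(x\Lambda(y)),\qquad x,y\in\M .\]
Let $T_t=e^{-tL}$ be a symmetric quantum Markov semigroup, meaning a point-weak$^*$ continuous semigroup of such maps, with weak$^*$ generator $L$. Let $E$ be the $\phi$-preserving conditional expectation onto its fixed points. The \emph{complete positivity mixing time}, or CB return time, is
\[ t_{cb}(\eps)=\inf\{t>0 \mid (1-\eps)E\le_{cp}T_t\le_{cp}(1+\eps)E\}, \]
where $\Phi\le_{cp}\Psi$ means that $\Psi-\Phi$ is completely positive. We begin with the case of a trace.

\begin{theorem}\label{thm:main}
Let $T_t=e^{-tL}$ be a quantum Markov semigroup which is symmetric for a faithful normal tracial state $\tau$. Let $0<\eps<1/4$ and suppose $t_{cb}(\eps)<\infty$. Then for all $\rho\ge0$ in $\dom(L)$,
\begin{equation}\label{eq:MLSI}
\tau\big(\rho\ln\rho-E(\rho)\ln E(\rho)\big)\le \frac{t_{cb}(\eps)}{2(1-4\eps)}\,\tau\big(L(\rho)\ln\rho\big).
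\end{equation}
The constant is also valid for $T_t\ten\id_\Q$ and $E\ten\id_\Q$, whenever $\Q$ is a von Neumann algebra with a faithful normal tracial state.
\end{theorem}

For non-invertible $\rho$, we read $\tau(L(\rho)\ln\rho)$ as $\liminf_{\delta\downarrow0}\tau(L(\rho)\ln(\rho+\delta))$. In terms of the CMLSI constant $\al_c$, the theorem says
\[ \al_c\ge\frac{1-4\eps}{t_{cb}(\eps)},\qquad\text{and in particular}\qquad \al_c\ge\frac{3}{5\,t_{cb}(0.1)} .\]
This contains the bound $\al_c\ge1/(2t_{cb}(0.1))$ of \cite[Theorem 1.1]{GJLL}.

\subsection{GNS-symmetric maps and semigroups}
The same argument applies in discrete time and without a trace. Write $D$ for the relative entropy and $\Lambda_*\rho=\rho\circ\Lambda$. At $\eps=0.1$, the next two statements contain Theorems 1.2, 1.6 and 4.8 of \cite{GJLL}.

\begin{theorem}\label{thm:map}
Let $\Phi$ be a Markov map which is GNS-symmetric for a faithful normal state $\phi$, and let $E$ be the $\phi$-preserving conditional expectation onto its multiplicative domain. Suppose that
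\begin{equation}\label{eq:order}
(1-\eps)E\le_{cp}\Phi^{2k}\le_{cp}(1+\eps)E
\end{equation}
for an integer $k\ge1$ and some $0<\eps<1/4$. Then every normal state $\rho$ satisfies
\begin{equation}\label{eq:SDPI}
D(\Phi_*\rho\|\Phi_*E_*\rho)\le\Big(1-\frac{1-4\eps}{k}\Big)D(\rho\|E_*\rho).
\end{equation}
This remains true after tensoring $\Phi$ and $E$ with $\id_\Q$, for any $\si$-finite von Neumann algebra $\Q$.
\end{theorem}

\begin{theorem}\label{thm:GNS}
Let $T_t$ be a quantum Markov semigroup which is GNS-symmetric for a faithful normal state $\phi$. Let $0<\eps<1/4$ and suppose $t_{cb}(\eps)<\infty$. Then for every normal state $\rho$ and $r>0$,
\[ D(T_{r,*}\rho\|E_*\rho)\le \exp\Big(-\frac{2(1-4\eps)\,r}{t_{cb}(\eps)}\Big)D(\rho\|E_*\rho). \]
This remains true after tensoring $T_t$ and $E$ with $\id_\Q$, for any $\si$-finite von Neumann algebra $\Q$.
\end{theorem}

\subsection{Relation to earlier proofs}
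The proof in \cite{GJLL} has three parts. The first is the entropy difference lemma, which bounds $D(\rho\|\Phi_*^{2k}\rho)$ by $k$ times the entropy lost in one step. We keep this idea and reproduce its short proof in \eqref{eq:difference}.

The second part compares $D(\rho\|\Psi_*\rho)$ with $D(\rho\|E_*\rho)$ when $\Psi$ is close to $E$. In \cite[Lemma 2.3]{GJLL}, relative entropy is written as an integral of the Bogoliubov--Kubo--Mori (BKM) metric. One then applies a triangle inequality, changes the base point of the metric twice, and returns to entropy through an estimate of Gao and Rouz\'e \cite{GR}. The earlier comparisons \cite[Theorem 5.3]{GR} and \cite[Corollary II.15]{LaR} also rest on this metric.

Our Lemma \ref{lemma:comparison} uses no metric. The two order bounds say that \emph{both} maps $\Psi^\pm=E\pm(\Psi-E)/\eps$ are Markov. The map $\Psi^+$ already appears in \cite{GJLL}. The new step is to use its reflection $\Psi^-$ to decompose $\si=E_*\rho$:
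\begin{equation}\label{eq:decomp}
(s+\eps)\,\si=s\,\Psi_*\rho+\eps\,\Psi^-_*\big(s\rho+(1-s)\si\big),\qquad 0\le s\le1 .
\end{equation}
The comparison then follows from convexity, Jensen's inequality, data processing and an average over $s$. Unlike \cite[Lemma 2.3]{GJLL}, our lemma assumes that $\Psi$ is symmetric, as it is in all three theorems.

The third part is the passage from traces to states by Haagerup reduction \cite{HJX}, which transfers the maps, the order bounds and the entropies to a sequence of finite algebras. We instead prove the required Jensen inequality on $\M$ itself.

Recent work has extended the entropy estimates in other directions. Gao and Guo \cite{GG} and Gao and Wang \cite{GW} relax the symmetry in finite dimensions, using a spectral gap together with the index or a hyperboundedness constant. Reverse entropies such as those in Lemma \ref{lemma:segment} also play a role there. Liu, Wan and Wu \cite[Lemma 3.4]{LWW} prove a comparison for finite-index inclusions of finite factors. It starts from concavity of the logarithm, as ours does, and then uses the BKM metric and the index.

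\subsection{Outline of the paper}
Section 2 contains the main argument. Section 3 deduces Theorem \ref{thm:main}, whose proof needs nothing from later sections. Section 4 treats general $\phi$ and arbitrary normal states, and proves Theorems \ref{thm:map} and \ref{thm:GNS}. Section 5 comments on the symmetry assumption.

\medskip
\noindent{\bf Notations.} All states are normal. We write $S_b$ for the convex set of states $\om$ such that $c^{-1}\phi\le\om\le c\phi$ for some $c\ge1$. Inner products are linear in the second variable.

\section{Entropy Contraction for Bounded States}

\subsection{Logarithms and entropies}
Relative entropy is nonnegative, jointly convex and jointly lower semicontinuous. It satisfies the data processing inequality $D(\Lambda_*\rho\|\Lambda_*\om)\le D(\rho\|\om)$ for every Markov map $\Lambda$; see \cite[Chapter 5]{OP}.

A symmetric Markov map $\Lambda$ preserves $\phi$, so $\Lambda_*$ maps $S_b$ into itself. A $\phi$-preserving conditional expectation $E$ is symmetric. Taking adjoints for the nondegenerate form $\phi(xy)$ shows that $\Lambda E=E$ if and only if $E\Lambda=E$.

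Each $\om\in S_b$ has a self-adjoint \emph{logarithm} $\ln\om\in\M$ such that
\begin{align}
D(\rho\|\om)&=\rho(\ln\rho-\ln\om), &&\rho,\om\in S_b,\label{eq:umegaki}\\
\Lambda(\ln\om)&\le\ln\Lambda_*\om, &&\Lambda\text{ a symmetric Markov map}.\label{eq:jensen}
\end{align}
When $\phi=\tau$ is a trace, identify a state with its density, so that $\om(x)=\tau(\om x)$ and $\Lambda_*\om=\Lambda(\om)$. Then $\ln\om$ is the usual logarithm, \eqref{eq:umegaki} is the definition of $D$, and \eqref{eq:jensen} is the operator Jensen inequality \cite{Choi}. For general $\phi$, both properties are proved in Proposition \ref{prop:log}.

Put $H(\om)=\om(\ln\om)$. For $\si\in S_b$ and symmetric $\Lambda$ we have
\begin{equation}\label{eq:fixed}
\Lambda_*\si=\si\quad\Longrightarrow\quad\Lambda(\ln\si)=\ln\si ,
\end{equation}
because $\ln\si-\Lambda(\ln\si)$ is positive by \eqref{eq:jensen} and is annihilated by the faithful state $\phi$.

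\subsection{The comparison lemma}
We start with the fundamental theorem of calculus for $H$ along a segment; compare \cite[Lemma 1]{AE} for matrices.

\begin{lemma}\label{lemma:segment}
Let $\rho,\si\in S_b$ and $\rho_s=s\rho+(1-s)\si$. Then
\[ \int_0^1D(\si\|\rho_s)\,ds=\int_0^1D(\rho\|\rho_s)\,ds\le\frac12D(\rho\|\si). \]
\end{lemma}

\begin{proof}
Let $g(s)=(\rho-\si)(\ln\rho_s)$. Positivity of $D(\rho_t\|\rho_s)$ and $D(\rho_s\|\rho_t)$ gives
\[ (t-s)g(s)\le H(\rho_t)-H(\rho_s)\le(t-s)g(t). \]
So $g$ is nondecreasing, and Riemann sums give $\int_0^1g=H(\rho)-H(\si)$. The equality follows, since $D(\rho\|\rho_s)-D(\si\|\rho_s)=H(\rho)-H(\si)-g(s)$. The inequality follows from the convexity bound $D(\rho\|\rho_s)\le(1-s)D(\rho\|\si)$.
\end{proof}

\begin{lemma}[Comparison lemma]\label{lemma:comparison}
Let $E$ be a $\phi$-preserving conditional expectation and $\Psi$ a symmetric Markov map with $E\Psi=E$. Suppose $(1-\eps)E\le_{cp}\Psi\le_{cp}(1+\eps)E$ for some $\eps>0$. Then for all $\rho\in S_b$,
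\[ D(\rho\|\Psi_*\rho)\ge(1-4\eps)\,D(\rho\|E_*\rho). \]
\end{lemma}

\begin{proof}
Put $\si=E_*\rho$ and $\rho_s=s\rho+(1-s)\si$. The maps $\Psi^\pm=E\pm(\Psi-E)/\eps$ are symmetric Markov maps, with $\Psi^\pm_*\si=\si$ and $\Psi^-_*\rho=2\si-\Psi^+_*\rho$. Also $\Psi^-_*\rho_s=\si-\frac s\eps(\Psi_*\rho-\si)$, which is \eqref{eq:decomp}. Hence
\begin{align*}
\frac s\eps\big(D(\rho\|\si)-D(\rho\|\Psi_*\rho)\big)
&\overset{(1)}{\le} D(\rho\|\Psi^-_*\rho_s)-D(\rho\|\si)\\
&\overset{(2)}{\le} (\Psi^-_*\rho)(\ln\si-\ln\rho_s)\\
&= 2D(\si\|\rho_s)+D(\Psi^+_*\rho\|\si)-D(\Psi^+_*\rho\|\rho_s)\\
&\overset{(3)}{\le} 2D(\si\|\rho_s)+D(\rho\|\si).
\end{align*}
Here (1) is convexity of $D(\rho\|\cdot)$ applied to \eqref{eq:decomp}. Its right side equals $\rho(\ln\si-\ln\Psi^-_*\rho_s)$, so (2) follows from \eqref{eq:jensen} and \eqref{eq:fixed} for $\Psi^-$. Step (3) is data processing for $\Psi^+$ and positivity of $D$. Integrating over $s\in[0,1]$ and using Lemma \ref{lemma:segment}, we get
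\[ \frac1{2\eps}\big(D(\rho\|\si)-D(\rho\|\Psi_*\rho)\big)\le2D(\rho\|\si).\qedhere \]
\end{proof}

\subsection{Entropy loss in one step}
We combine the comparison lemma with the telescoping argument of \cite[Lemma 2.1 and Theorem 2.5]{GJLL}.

\begin{theorem}\label{thm:step}
Let $E$ be a $\phi$-preserving conditional expectation and $\Phi$ a symmetric Markov map with $E\Phi^2=E$. Assume \eqref{eq:order}. Then for all $\rho\in S_b$,
\begin{equation}\label{eq:loss}
(1-4\eps)\,D(\rho\|E_*\rho)\le k\big(H(\rho)-H(\Phi_*\rho)\big),
\end{equation}
and \eqref{eq:SDPI} holds.
\end{theorem}

\begin{proof}
Write $D_\Phi(\rho)=H(\rho)-H(\Phi_*\rho)$. For $\om\in S_b$, \eqref{eq:jensen} and data processing give
\begin{equation}\label{eq:difference}
\begin{split}
D(\rho\|\Phi_*^2\om)&\le H(\rho)-(\Phi_*\rho)(\ln\Phi_*\om)\\
&=D_\Phi(\rho)+D(\Phi_*\rho\|\Phi_*\om)\le D_\Phi(\rho)+D(\rho\|\om).
\end{split}
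\end{equation}
Iterating from $\om=\rho$ yields $D(\rho\|\Phi_*^{2k}\rho)\le kD_\Phi(\rho)$. Lemma \ref{lemma:comparison} with $\Psi=\Phi^{2k}$ now proves \eqref{eq:loss}.

The state $\si=E_*\rho$ is fixed by $\Phi_*^2$. By \eqref{eq:jensen} and \eqref{eq:fixed},
\[ D(\Phi_*\rho\|\Phi_*\si)\le H(\Phi_*\rho)-\rho(\Phi^2(\ln\si))=D(\rho\|\si)-D_\Phi(\rho). \]
Together with \eqref{eq:loss}, this gives \eqref{eq:SDPI}.
\end{proof}

\section{CMLSI for Trace-Symmetric Semigroups}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t>0$ with $(1-\eps)E\le_{cp}T_t\le_{cp}(1+\eps)E$, and first take $\rho\in S_b\cap\dom(L)$. For $k\ge1$ put $r=t/2k$. Since $ET_r=T_rE=E$, Theorem \ref{thm:step} applies to $\Phi=T_r$. Positivity of $D(T_r\rho\|\rho)$ means $H(T_r\rho)\ge\tau(T_r(\rho)\ln\rho)$, so \eqref{eq:loss} gives
\[ (1-4\eps)\,D(\rho\|E(\rho))\le\frac t2\,\tau\Big(\frac{\rho-T_r(\rho)}{r}\,\ln\rho\Big)\xrightarrow[k\to\infty]{}\frac t2\,\tau\big(L(\rho)\ln\rho\big). \]
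Moreover $D(\rho\|E(\rho))=H(\rho)-H(E(\rho))$, because $E$ fixes $\ln E(\rho)$. Taking the infimum over $t$ proves \eqref{eq:MLSI} for such $\rho$.

Since $\tau(L(\rho))=0$, both sides of \eqref{eq:MLSI} are homogeneous of degree one. For a general $\rho\ge0$ in $\dom(L)$, we may therefore apply the inequality to $\rho+\delta$. Now use $L(1)=0$ and let $\delta\downarrow0$. The left side converges because $x\ln x$ is continuous on $[0,\infty)$.

We used only symmetry, the relation $ET_r=E$ and the order bounds. All three persist after tensoring with $\id_\Q$, which proves the last assertion.
\end{proof}

\begin{rem}
Suppose $\rho\in S_b$ lies only in the domain of the Dirichlet form $\mathcal E$ of $T_t$. Then so does $\ln\rho$ \cite{DL}, and $r^{-1}\tau((\rho-T_r(\rho))\ln\rho)\to\mathcal E(\rho,\ln\rho)$ by the spectral theorem. Thus \eqref{eq:MLSI} also holds with $\mathcal E(\rho,\ln\rho)$ in place of $\tau(L(\rho)\ln\rho)$.
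\end{rem}

\section{Entropy Decay under GNS Symmetry}

Two things remain: to construct the logarithm when $\phi$ is not a trace, and to pass from $S_b$ to all states.

\subsection{Modular theory}
We recall some standard facts from \cite[Chapters VIII and IX]{Tak} and \cite{OP}. Represent $\M$ in standard form, with conjugation $J$. Let $\eta_\om=J\eta_\om$ be the vector of the state $\om$ in the positive cone, and let $\al^\phi_t$ be the modular group of $\phi$. For faithful states $\om,\rho$, the relative modular operators satisfy
\begin{gather*}
\Delta_{\om,\rho}^{1/2}\eta_\rho=\eta_\om,\qquad \Delta_{\phi,\rho}^{it}\,x\,\Delta_{\phi,\rho}^{-it}=\al_t^\phi(x)\quad(x\in\M),\\
D(\rho\|\om)=-\langle\eta_\rho,(\ln\Delta_{\om,\rho})\eta_\rho\rangle .
\end{gather*}
The Connes cocycle $u_\om(it)=\Delta_{\om,\rho}^{it}\Delta_{\phi,\rho}^{-it}$ is a unitary in $\M$ that does not depend on $\rho$. If $\om\le c\phi$, then $u_\om$ extends to a bounded, weak$^*$ continuous $\M$-valued function on the strip $0\le\re z\le\frac12$, analytic in the interior \cite[Theorem VIII.3.17]{Tak}. For density matrices, $u_\om(z)=\om^z\phi^{-z}$. Analytic continuation from the imaginary axis gives
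\begin{equation}\label{eq:cocycle}
u_\om(z)\eta_\phi=\Delta_{\om,\phi}^z\eta_\phi,\qquad u_\om(z+it)=u_\om(it)\,\al^\phi_t(u_\om(z)).
\end{equation}
The first identity shows that $u_\om$ is strongly continuous.

If $\om\in S_b$, exchanging $\om$ and $\phi$ gives a second such function, and by continuation it is $u_\om(z)^{-1}$. The reflection $u_\om(-\bar z)=(u_\om(z)^{-1})^*$ then extends $u_\om$ analytically across the imaginary axis. We define
\[ \ln\om:=u_\om'(0)\in\M . \]
This element is self-adjoint because $u_\om(it)$ is unitary. It is Araki's relative Hamiltonian \cite{Araki} of $\om$ with respect to $\phi$. For a trace $\phi$, it is the logarithm of the density of $\om$.

Finally, let $\Lambda$ be a symmetric Markov map. Then $x\eta_\phi\mapsto\Lambda(x)\eta_\phi$ extends to a self-adjoint contraction $\hat\Lambda$. It commutes with the closure of $x\eta_\phi\mapsto x^*\eta_\phi$, hence with both factors $J$ and $\Delta_{\phi,\phi}^{1/2}$ of its polar decomposition. In particular $\Lambda\al_t^\phi=\al^\phi_t\Lambda$. By Takesaki's theorem, this also ensures that the conditional expectations in the introduction exist.

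\subsection{Jensen's inequality for relative Hamiltonians}
We differentiate a three lines estimate at the boundary. This is a familiar device for entropy inequalities; see \cite{JRSWW} and \cite[Proposition 3.1]{GW}.

\begin{prop}\label{prop:log}
The logarithm defined above satisfies \eqref{eq:umegaki} and \eqref{eq:jensen}.
\end{prop}

\begin{proof}
For $\rho,\om\in S_b$ we have $\Delta_{\om,\rho}^{it}\eta_\rho=u_\om(it)u_\rho(it)^*\eta_\rho$. Differentiating at $t=0$ gives $(\ln\Delta_{\om,\rho})\eta_\rho=(\ln\om-\ln\rho)\eta_\rho$, which proves \eqref{eq:umegaki}.

For \eqref{eq:jensen}, put $u=u_\om$, $v=u_{\Lambda_*\om}$, $a=u(\frac12)$ and $b=v(\frac12)$. By \eqref{eq:cocycle}, $\eta_\om=a\eta_\phi=JaJ\eta_\phi$. Since $JaJ$ commutes with $\M$, this gives $\om(x)=\langle Ja^*a\eta_\phi,x\eta_\phi\rangle$. The same formula relates $\Lambda_*\om$ and $b$. As $\hat\Lambda$ is self-adjoint and commutes with $J$,
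\[ \langle Jb^*b\eta_\phi,x\eta_\phi\rangle=\om(\Lambda(x))=\langle J\Lambda(a^*a)\eta_\phi,x\eta_\phi\rangle,\qquad x\in\M . \]
Thus $b^*b=\Lambda(a^*a)$. For $z=\frac12+it$, the Kadison--Schwarz inequality and \eqref{eq:cocycle} now give
\[ \Lambda(u(z))^*\Lambda(u(z))\le\Lambda\big(\al^\phi_t(a^*a)\big)=\al^\phi_t(b^*b)=v(z)^*v(z). \]
Hence $F(z)=\Lambda(u(z))\,v(z)^{-1}$ is a contraction on the line $\re z=\frac12$. It is also a contraction on $\re z=0$, where $u$ and $v$ are unitary. The function $F$ is bounded and weakly continuous on the strip and analytic inside, so the three lines theorem gives $\|F(z)\|\le1$ throughout. As $r\downarrow0$,
\[ F(r)=1+r\big(\Lambda(\ln\om)-\ln\Lambda_*\om\big)+O(r^2). \]
The self-adjoint coefficient of $r$ must therefore be $\le0$.
\end{proof}

All of Section 2 is now valid for an arbitrary faithful normal state $\phi$.

\subsection{Approximation by bounded states}
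Let $E$ be a $\phi$-preserving conditional expectation and write $D_E(\rho)=D(\rho\|E_*\rho)$. We need two standard inequalities. Petz's chain rule \cite[Theorem 2]{Petz} gives
\begin{equation}\label{eq:chain}
D_E(\om)\le D(\om\|\si)\qquad\text{for every faithful state }\si=E_*\si .
\end{equation}
For a mixture of states $\psi=\sum_ip_i\om_i$, Donald's identity \cite[Chapter 5]{OP} reads
\[ \sum_ip_iD(\om_i\|\si)=D(\psi\|\si)+\sum_ip_iD(\om_i\|\psi), \]
and $D(\om_i\|\psi)\le-\ln p_i$. So for states with $p\om\le\psi$ and $0<p\le1$,
\begin{equation}\label{eq:donald}
p\,D(\om\|\si)\le D(\psi\|\si)+h(p),
\end{equation}
where $h(p)=-p\ln p-(1-p)\ln(1-p)$.

The next lemma uses the Gaussian filtering of Faulkner, Hollands, Swingle and Wang \cite{FHSW}, which Wirth applied to entropy decay in \cite[Theorem 2.7]{Wirth}.

\begin{lemma}\label{lemma:approx}
Every state $\rho$ is a norm limit of states $\rho_n\in S_b$ with $\limsup_nD_E(\rho_n)\le D_E(\rho)$.
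\end{lemma}

\begin{proof}
By convexity, mixing a state with $\phi$ does not increase $D_E$. So we may assume that $\rho$ is faithful, and it suffices to find approximants with $\rho_n\le c_n\phi$. Put $K=\ln\Delta_{\phi,\rho}$ and
\[ \zeta_n=e^{-K^2/n}\eta_\rho=e^{-K^2/n-K/2}\eta_\phi . \]
Then $\zeta_n\to\eta_\rho$. Hence $p_n=\|\zeta_n\|^2\to1$, and the states $\rho_n=p_n^{-1}\langle\zeta_n,\cdot\,\zeta_n\rangle$ converge to $\rho$ in norm. By Fourier inversion,
\[ \zeta_n=\int f_n(t)\,e^{itK}\eta_\phi\,dt=\int g_n(t)\,e^{itK}\eta_\rho\,dt, \]
where $f_n\in L_1(\mathbb R)$ and $g_n$ is a Gaussian probability density. For $x\in\M$, the triangle inequality and convexity of $\|\cdot\|^2$ give
\[ \|x\zeta_n\|^2\le\|f_n\|_1^2\,\phi(x^*x),\qquad \|x\zeta_n\|^2\le\int g_n(t)\,\rho\big(\al^\phi_{-t}(x^*x)\big)\,dt . \]
The first bound says $\rho_n\le c_n\phi$. The second says $p_n\rho_n\le\psi_n:=\rho\circ G_n$, where $G_n=\int g_n(t)\al^\phi_{-t}\,dt$ is a Markov map commuting with $E$. The state $E_*\psi_n$ is faithful, so \eqref{eq:chain}, \eqref{eq:donald} and data processing for $G_n$ yield
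\[ p_nD_E(\rho_n)\le p_nD(\rho_n\|E_*\psi_n)\le D_E(\psi_n)+h(p_n)\le D_E(\rho)+h(p_n). \]
Since $h(p_n)\to0$, the lemma follows.
\end{proof}

\subsection{Entropy contraction and decay}
By Lemma \ref{lemma:approx} and lower semicontinuity, the inequality \eqref{eq:SDPI} in Theorem \ref{thm:step} extends from $S_b$ to all states. The hypotheses of that theorem also pass to $\Phi\ten\id_\Q$ and $E\ten\id_\Q$, with reference state $\phi\ten\psi$ for any faithful state $\psi$ on $\Q$. The two proofs below therefore cover the amplified statements as well.

\begin{proof}[Proof of Theorem \ref{thm:map}]
If $a$ is in the multiplicative domain of $\Phi$, then for all $y\in\M$,
\[ \phi(\Phi^2(a)y)=\phi(\Phi(a)\Phi(y))=\phi(ay). \]
Hence $\Phi^2E=E$, and so $E\Phi^2=E$. Theorem \ref{thm:step}, extended as above, gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GNS}]
Fix $t>0$ with $(1-\eps)E\le_{cp}T_t\le_{cp}(1+\eps)E$. The map $\Phi=T_{t/2k}$ satisfies \eqref{eq:order} and $E\Phi=\Phi E=E$, so \eqref{eq:SDPI} holds for all states. Iterating it, and using data processing for the remaining time, we get
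\[ D(T_{r,*}\rho\|E_*\rho)\le\Big(1-\frac{1-4\eps}{k}\Big)^{\lfloor2kr/t\rfloor}D(\rho\|E_*\rho). \]
Let $k\to\infty$ and take the infimum over $t$.
\end{proof}

\section{Final Discussion}

\noindent{\bf 1. Unital channels.} For a trace, Jensen's inequality needs no symmetry. Let $\Phi$ be a trace-preserving Markov map acting on densities, with trace adjoint $\Phi^*$, and let $E$ be the trace-preserving expectation onto its multiplicative domain. Then $\Phi^*\Phi$ is symmetric and $\Phi^*\Phi E=E$. The proof of Theorem \ref{thm:step} goes through with $\Phi^*\Phi$ in place of $\Phi^2$. Together with Lemma \ref{lemma:approx}, this also recovers \cite[Theorem 2.5]{GJLL}.

\medskip
\noindent{\bf 2. KMS symmetry.} The proof of Proposition \ref{prop:log} uses that $\Lambda$ commutes with the modular group, which the weaker KMS symmetry does not provide. Theorem \ref{thm:GNS} itself fails under KMS symmetry alone. Liu, Wan and Wu \cite{LWWKMS} found a primitive KMS-symmetric semigroup on a matrix algebra with no CMLSI. Its $t_{cb}$ is finite, because $T_t\to E$ and the Choi matrix of $E$ is positive definite.

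\begin{thebibliography}{99}

\bibitem{Araki} H.~Araki, \emph{Relative Hamiltonian for faithful normal states of a von Neumann algebra}, Publ. Res. Inst. Math. Sci. 9 (1973).

\bibitem{AE} K.~M.~R. Audenaert and J.~Eisert, \emph{Continuity bounds on the quantum relative entropy -- II}, J. Math. Phys. 52 (2011); arXiv:1105.2656.

\bibitem{BR} I.~Bardet and C.~Rouz\'e, \emph{Hypercontractivity and logarithmic Sobolev inequality for non-primitive quantum Markov semigroups and estimation of decoherence rates}, Ann. Henri Poincar\'e 23 (2022).

\bibitem{Choi} M.-D. Choi, \emph{A Schwarz inequality for positive linear maps on $C^*$-algebras}, Illinois J. Math. 18 (1974).

\bibitem{DL} E.~B. Davies and J.~M. Lindsay, \emph{Non-commutative symmetric Markov semigroups}, Math. Z. 210 (1992).

\bibitem{DS} P.~Diaconis and L.~Saloff-Coste, \emph{Logarithmic Sobolev inequalities for finite Markov chains}, Ann. Appl. Probab. 6 (1996).

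\bibitem{FHSW} T.~Faulkner, S.~Hollands, B.~Swingle and Y.~Wang, \emph{Approximate recovery and relative entropy I: general von Neumann subalgebras}, Comm. Math. Phys. 389 (2022).

\bibitem{GG} L.~Gao and J.~Guo, \emph{Tight entropy contraction beyond detailed balance}, arXiv:2609.24953.

\bibitem{GJL} L.~Gao, M.~Junge and N.~LaRacuente, \emph{Fisher information and logarithmic Sobolev inequality for matrix-valued functions}, Ann. Henri Poincar\'e 21 (2020).

\bibitem{GJLL} L.~Gao, M.~Junge, N.~LaRacuente and H.~Li, \emph{Relative entropy decay and complete positivity mixing time}, arXiv:2209.11684. Published as \emph{Complete positivity order and relative entropy decay}, Forum Math. Sigma 13 (2025). Numbering follows the arXiv version with the first title.

\bibitem{GR} L.~Gao and C.~Rouz\'e, \emph{Complete entropic inequalities for quantum Markov chains}, Arch. Ration. Mech. Anal. 245 (2022), 183--238.

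\bibitem{GW} L.~Gao and L.~Wang, \emph{Complete entropy contraction from conditional hyperboundedness}, arXiv:2610.35863.

\bibitem{Gross} L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. 97 (1975).

\bibitem{HJX} U.~Haagerup, M.~Junge and Q.~Xu, \emph{A reduction method for noncommutative $L_p$-spaces and applications}, Trans. Amer. Math. Soc. 362 (2010).

\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde and A.~Winter, \emph{Universal recovery maps and approximate sufficiency of quantum relative entropy}, Ann. Henri Poincar\'e 19 (2018); arXiv:1509.07127.

\bibitem{LaR} N.~LaRacuente, \emph{Quasi-factorization and multiplicative comparison of subalgebra-relative entropy}, J. Math. Phys. 63 (2022); arXiv:1912.00983.

\bibitem{LWWKMS} Z.~Liu, J.~Wan and J.~Wu, \emph{Some entropic inequalities for primitive KMS symmetric quantum Markov semigroups}, arXiv:2609.13726.

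\bibitem{LWW} Z.~Liu, J.~Wan and J.~Wu, \emph{Entropy contraction for bimodule quantum Markov semigroups}, arXiv:2612.15001.

\bibitem{OP} M.~Ohya and D.~Petz, \emph{Quantum Entropy and Its Use}, Springer, 1993.

\bibitem{Petz} D.~Petz, \emph{On certain properties of the relative entropy of states of operator algebras}, Math. Z. 206 (1991).

\bibitem{Tak} M.~Takesaki, \emph{Theory of Operator Algebras II}, Springer, 2003.

\bibitem{Wirth} M.~Wirth, \emph{Exponential relative entropy decay along quantum Markov semigroups}, arXiv:2505.07549.

\end{thebibliography}
\end{document}
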